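# On Random Search and the Nearest Sample Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Weibull limit law for random search stated by Hüsler, Cruz, Hall and Fonseca (2003). The objective function is twice continuously differentiable at a global minimum point, with nonsingular Hessian, and the sampling density is positive and continuous there. The proof compares the best sample point with the sample point nearest to the optimum, and makes no estimate of the sublevel sets of the objective function. It requires that the best point converge in probability to the optimum. This condition is missing from the original statement. We show that it is necessary, so the proof covers every case in which the stated limit is true.

**Keywords:** random search, extreme values, Weibull distribution, nearest neighbor

**AMS Subject Classification:** 60G70, 60F05, 65K05

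## 1. Introduction

Random search evaluates an objective function $g:\mathbb R^d\to\mathbb R$ at $n$ independent random points and returns the smallest value found. If $g$ has a nondegenerate minimum $g_{\min}$, one expects the error to be of order $n^{-2/d}$ and, after scaling, to follow a Weibull law with exponent $d/2$. Theorem 3 of Hüsler *et al.* (2003) states this with an explicit constant. It is their main theorem in the sense that it derives the limit from smoothness of $g$, whereas their Theorems 1 and 2 assume the asymptotic probability or volume of the sublevel sets
$$A_u=\{\mathbf x: g(\mathbf x)\le g_{\min}+u\}.$$
Weibull limits for random search go back at least to de Haan (1981) and Dorea (1986). For noisy evaluations see Chia and Glynn (2013) and Zhou and Spall (2026).

The usual approach is to find the probability of $A_u$ as $u\to0$. Hüsler *et al.* assert without proof that $A_u$ is approximately an ellipsoid. This step contains the difficulty, and under their hypotheses it can fail, as can the conclusion (Example 2 below). To justify it, one first confines $A_u$ to a small neighborhood of the optimum by an additional assumption. One can then enclose $A_u$ between two ellipsoids whose volumes have ratio tending to 1, as in Meunier *et al.* (2021, Lemma 2). Alternatively, one can rescale $A_u$ and pass to the limit under the integral, cf. Barilari *et al.* (2025, Lemma A.7) for a one-sided version. Lourie *et al.* (2025, Theorem F.2) obtain the asymptotic probability for $C^3$ functions on compact domains.

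We avoid this step by comparing just two sample points: the best one, and the one nearest to the optimum in the norm defined by the Hessian. The ingredients are familiar. The nearest neighbor law goes back to Hertz (1909), and is derived below in one line. Evaluating two criteria at each other's minimizers is standard in the theory of M-estimators, cf. van der Vaart (1998, Section 5.2). The closest earlier argument known to us is in Meunier *et al.* (2021, Lemmas 1, 3 and 4). They bound $g-g_{\min}$ between two fixed multiples of the squared distance to the optimum, and obtain the order $n^{-2/d}$ of the expected error. Here the two multiples are random and both tend to 1, which gives the exact limit law. We know of no earlier proof along these lines, although we have not examined every published derivation.

Section 2.1 contains the proof. Section 2.2 shows that its one additional hypothesis cannot be weakened.

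## 2. Analytical Results

Let $\mathbf X,\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. random vectors in $\mathbb R^d$ with density $f$, and let $g$ be a Borel function. Throughout we assume the following.

**(A)** The function $g$ attains its global minimum $g_{\min}$ at the origin and is twice continuously differentiable there. The matrix $H=\frac12\nabla^2g(\mathbf 0)$ has full rank. The density $f$ is positive and continuous at the origin.

Since the origin is a minimum point, $H$ is positive definite and Taylor's formula reads
$$g(\mathbf x)=g_{\min}+q(\mathbf x)+o(|\mathbf x|^2),\qquad q(\mathbf x)=\mathbf x^TH\mathbf x. \tag{1}$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$, let $c_d$ be the volume of the unit ball in $\mathbb R^d$, and put
$$C=f(\mathbf 0)\,c_d\prod_{l\le d}\lambda_l^{-1/2}.$$

This is the constant of Hüsler *et al.* They call $H$ the Hessian, but their proof uses the normalization (1). In terms of the eigenvalues of $\nabla^2g(\mathbf 0)$, the formula needs a further factor $2^{d/2}$. Their "(marginal) density" is $f$ itself here, because $A_u$ contains a neighborhood of the origin for every $u>0$.

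Let $\mathbf B_n$ be the *best point*, which minimizes $g$ among $\mathbf X_1,\dots,\mathbf X_n$. Let $\mathbf N_n$ be the *nearest point*, which minimizes $q$ among them. Ties go to the smallest index.

We use Slutsky's lemma in the following form: if $Z_n\to Z$ in distribution and $R_n\to1$ in probability, then $R_nZ_n\to Z$ in distribution (van der Vaart, 1998, Lemma 2.8).

### 2.1. The Limit Law Near the Optimum

**THEOREM 1** *Assume (A). If $\mathbf B_n\to\mathbf 0$ in probability, then for every $t>0$, as $n\to\infty$,*
$$P\Big\{\min_{j\le n}g(\mathbf X_j)\le g_{\min}+n^{-2/d}t\Big\}\to1-\exp(-Ct^{d/2}). \tag{2}$$
*The condition on $\mathbf B_n$ holds in particular if the minimum is well separated, that is, if*
$$\inf_{|\mathbf x|\ge\delta}g(\mathbf x)>g_{\min}\quad\text{for every }\delta>0. \tag{3}$$

**Proof:** Take $g_{\min}=0$ and write $g=\rho q$, with $\rho(\mathbf 0)=1$. Then $\rho\ge0$, and $\rho$ is continuous at the origin by (1) and the positive definiteness of $H$. Since $q(\mathbf N_n)\le q(\mathbf B_n)$ and $g(\mathbf B_n)\le g(\mathbf N_n)$,
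$$\rho(\mathbf B_n)\,q(\mathbf N_n)\;\le\;g(\mathbf B_n)\;\le\;\rho(\mathbf N_n)\,q(\mathbf N_n). \tag{4}$$

The ellipsoid $\{q\le u\}$ has semi-axes $\sqrt{u/\lambda_l}$, so the continuity of $f$ at the origin gives $P\{q(\mathbf X)\le u\}\sim Cu^{d/2}$ as $u\to0$. By independence,
$$P\{n^{2/d}q(\mathbf N_n)>t\}=\Big(1-\frac{Ct^{d/2}+o(1)}{n}\Big)^n\to\exp(-Ct^{d/2}). \tag{5}$$
In particular $\mathbf N_n\to\mathbf 0$ in probability. If $\mathbf B_n$ does so too, both factors $\rho$ in (4) tend to 1 in probability. By Slutsky's lemma, both outer terms of (4), multiplied by $n^{2/d}$, then have the limit law (5). Hence so does the middle term, which is (2).

Finally, the upper bound in (4) gives $g(\mathbf B_n)\to0$ in probability under (A) alone. Under (3), therefore, $P\{|\mathbf B_n|\ge\delta\}\le P\{g(\mathbf B_n)\ge\inf_{|\mathbf x|\ge\delta}g(\mathbf x)\}\to0$. ■

The only volume computed is that of an exact ellipsoid. Inequality (4), which holds for every sample, replaces the inner and outer approximation of $A_u$. Unlike the rescaling argument, it needs no dominating function and no treatment of the boundary of a limiting set.

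The same proof handles finitely many minimum points $\mathbf x_1,\dots,\mathbf x_L$, an extension mentioned by Hüsler *et al.* Suppose that (A) holds at each $\mathbf x_k$, with matrix $H_k$ and constant $C_k$, and that the distance from $\mathbf B_n$ to the set of these points tends to 0 in probability. Take
$$q(\mathbf x)=\min_{k\le L}(\mathbf x-\mathbf x_k)^TH_k(\mathbf x-\mathbf x_k),\qquad \rho(\mathbf x_k)=1.$$
Then $\rho$ is continuous at each $\mathbf x_k$, and $\{q\le u\}$ consists of $L$ disjoint ellipsoids for small $u$. Thus (4) and (5) give (2) with $C=\sum_kC_k$.

**EXAMPLE 1** The Rosenbrock function $g(x,y)=(1-x)^2+a(y-x^2)^2$, $a>0$, has compact sublevel sets and vanishes only at $(1,1)$. Its minimum is therefore well separated. Here $\det H=a$. If $f$ is positive and continuous at $(1,1)$, then $n\min_{j\le n}g(\mathbf X_j)$ is asymptotically exponential with rate $C=\pi f(1,1)/\sqrt a$.

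This corrects the normalization in Example 4 of Hüsler *et al.* and agrees with their simulations. Take $a=100$, $n=600$ and normal sampling centered at the optimum with covariance $s^2I$. The scale $1/(nC)=s^2/30$ is then $3.33\cdot10^{-6}$, $0.0083$ and $0.033$ for $s=0.01$, $0.5$ and $1$. Their Table 1 reports $3.34\cdot10^{-6}$, $0.0082$ and $0.034$.

### 2.2. Competing Points Away from the Optimum

In addition to (A), the original statement assumes only that the minimum point is unique. This allows nearly optimal values far from the optimum. The next result, which is not needed for Theorem 1, shows that our hypothesis on $\mathbf B_n$ excludes exactly the cases in which (2) is false.

**THEOREM 2** *Assume (A). If (2) holds for every $t>0$, then $\mathbf B_n\to\mathbf 0$ in probability.*

**Proof:** Take $g_{\min}=0$. Let $\delta>0$ be so small that $g\ge q/2$ on $\{|\mathbf x|<\delta\}$, and put $\tilde g=g+\mathbf 1_{\{|\mathbf x|\ge\delta\}}$. This function satisfies (A) with the same $C$. It also satisfies (3), since $\tilde g\ge\min(q/2,1)$. So (2) holds for $\tilde g$ by Theorem 1, and for $g$ by assumption.

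Fix $t>0$ and let $u_n=n^{-2/d}t$. For probabilities $p_n$, the relation $(1-p_n)^n\to e^{-\tau}$ with $\tau<\infty$ implies $np_n\to\tau$, by taking logarithms. Hence $nP\{g(\mathbf X)\le u_n\}$ and $nP\{\tilde g(\mathbf X)\le u_n\}$ both tend to $Ct^{d/2}$. Once $u_n<1$, their difference is $nP\{g(\mathbf X)\le u_n,\ |\mathbf X|\ge\delta\}$, which therefore tends to 0. Consequently
$$P\{|\mathbf B_n|\ge\delta\}\le P\{g(\mathbf B_n)>u_n\}+nP\{g(\mathbf X)\le u_n,\ |\mathbf X|\ge\delta\}\to\exp(-Ct^{d/2}).$$
Letting $t\to\infty$ shows that $P\{|\mathbf B_n|\ge\delta\}\to0$ for every sufficiently small $\delta$. ■

**EXAMPLE 2** Let $d=1$ and $g(x)=x^2/(1+x^4)$. This function is smooth, its unique minimum point is $0$, and $H=1$. Condition (3) fails, since $g(x)\to0$ as $|x|\to\infty$.

First let $X$ be standard Cauchy, so that all hypotheses of the original statement hold. We have $g(1/x)=g(x)$ for $x\ne0$, and $1/X$ has the same distribution as $X$. Hence $1/B_n$ has the same distribution as $B_n$, and $P\{|B_n|\ge1\}=1/2$ for every $n$. By Theorem 2, the limit law (2) fails. So uniqueness of the minimum point is not sufficient.

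Now let $X$ be standard normal. For $|x|\ge1$ we have $g(x)\ge1/(2x^2)$, so Markov's inequality gives $P\{g(X)\le u,\ |X|\ge1\}\le2u$. By (5) and the upper bound in (4), $n^2g(B_n)$ is bounded in probability. Taking $u=n^{-3/2}$, we get
$$P\{|B_n|\ge1\}\le P\{g(B_n)>n^{-3/2}\}+2n^{-1/2}\to0.$$
Since $x^2\le2g(x)$ for $|x|<1$, it follows that $B_n\to0$ in probability. Thus Theorem 1 gives (2), although the minimum is not well separated.
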